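\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pol}{\mathbb{P}}
\newcommand{\Aut}{\mathbb{A}}
\newcommand{\Sep}{\mathbb{S}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}[1]{\|#1\|_{rng}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}

\title[Signum Consensus with Exact and Imperfect Comparisons]{From Independent Relays to Exact Comparisons: Worst-Case and Best-Case Rates of the Signum Consensus Protocol on Weighted Directed Graphs}
\author{Claude}
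\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the signum consensus protocol for scalar agents on a fixed weighted directed graph with componentwise bounded disturbances. Li, Wang and Li found the worst-case growth rate of the range of the states when every sign function is an independent relay. They left open the case of exactly evaluated signs, which is Filippov's simplest convex definition. We determine the worst-case and the best-case rate for a class of solution concepts containing both. This gives necessary and sufficient conditions for Strong Consensus and for Weak Consensus to hold under all admissible disturbances, with exact consensus times. On dense random directed graphs with unit weights, exact signs tolerate disturbances linear in the number $n$ of agents with high probability, while independent relays never tolerate disturbances of size one. We then extend the worst-case bound to comparisons that may fail within distance $\eps$. The range is dominated by a solution of $\dot\rho=\Pol+C\eps/\rho$, where $\Pol$ is the worst-case rate and $C$ is explicit but exponential in $n$. The order $\eps/\rho$ of the correction cannot be improved. Finally, for exact signs without disturbances, we turn the two criteria into conditions on the graph.
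\end{abstract}

\maketitle

\section{Introduction}
A multi-agent system reaches consensus when its agents, each acting on local information, come to hold the same state. In the signum consensus protocol this information is one bit per neighbor. Agent $i$, with scalar state $x_i$, learns which neighbors lie above it and which lie below, and moves according to
\begin{equation}\label{e:intro}
\dot x_i(t)=\sum_{j\in\V}w_{ji}\sign\big(x_j(t)-x_i(t)\big),\qquad i\in\V .
\end{equation}
Here $w_{ji}\ge0$ is the weight that agent $i$ gives to agent $j$.

Finite-time convergence and robustness of \eqref{e:intro} and its variants are well established on undirected and detail-balanced graphs \cite{chen,franceschelli,liu}. On undirected graphs, a sufficient coupling gain is given by the sparsest cut \cite{coraggio}, and discrete-time versions with noisy measurements appear in \cite{zhang}. General directed graphs are harder, because a group of agents in agreement may drift, a phenomenon called sliding consensus in \cite{wei}. It is asserted in \cite[Theorem 2]{doost} that a spanning tree suffices for consensus, but the drift shows that this cannot hold for all Filippov solutions (Example~\ref{ex:triangle}).

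The closest work, and the best result we know for arbitrary directed graphs, is that of Li, Wang and Li \cite{source}. They introduced a Polarization Index $\Pol$ and proved that, under bounded disturbances, a range equal to $r$ at time $0$ is at most $\max\{0,r+\Pol t\}$ at time $t$, with equality for some solution \cite[Theorem 2]{source}. In their solution concept the sign functions take independent values at a tie, so two agents may each see the other as being ahead.

That theorem is sharp in its setting, but it leaves three questions. One is raised in the conclusion of \cite{source}: what happens when signs are computed exactly, so that Filippov's simplest convex definition applies? The possible velocities of a tied group then no longer form a box, and the agents cannot be treated one at a time. Another concerns Weak Consensus, which is defined in \cite{source} but not characterized. The last concerns implementations. A sampled or noisy controller compares wrongly at small positive distances, so its trajectories are not solutions of either kind, and the range need not obey the bound. We answer all three questions, for a class of solution concepts that we call tie rules.

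Our \textit{first} contribution is the exact worst-case rate $\Pol_\Sigma$ and the exact best-case rate $\Sep_\Sigma$ for every tie rule $\Sigma$, both taken against the worst disturbance and initial state. Strong Consensus holds under all admissible disturbances if and only if $\Pol_\Sigma<0$, and Weak Consensus if and only if $\Sep_\Sigma<0$. For independent relays the first statement is the theorem of \cite{source}. For exact signs the rate is never larger, and it can be far smaller. Take a random directed graph with unit weights, edge probability $q$ and disturbance bound $\omega$. The index of \cite{source} is always at least $2\omega-2$, whereas the rate for exact signs is $2\omega-qn+O(\sqrt{n\ln n})$ with high probability.

Our \textit{second} contribution, which takes the most work, is a version of the worst-case bound that survives wrong comparisons within distance $\eps$. It strengthens \cite[Theorem 2]{source} also for independent relays. The rate $\Pol_\Sigma$ acquires a correction of order $\eps$ divided by the current range, with an explicit constant that is exponential in $n$. A three-agent example shows that a correction of this order is unavoidable. We also show that the rate for exact signs is attained by a synchronously sampled controller with arbitrarily small measurement errors, provided that sampling is fast enough.

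Several ideas are borrowed. The range as a Lyapunov function, the extremal motion of two groups, and the reduction to partitions come from \cite{source}. Solutions are built from Euler polygons as in \cite{filippov}, and the principle that small measurement errors produce convexified solutions goes back to \cite{hermes,hajek}. Weighted sums over the leading agents are used for cut-balanced systems in \cite{hendrickx}. The doubling coefficients in Lemma~\ref{l:mass} were suggested by the exponential reach of the East model \cite{east}.

Section~\ref{s:model} states the model. Section~\ref{s:exist} defines tie rules and gives existence of solutions (Theorem~\ref{t:exist}), and Section~\ref{s:nonunique} shows why the choice of rule matters. Section~\ref{s:analysis} contains the main results: the two rates (Theorems~\ref{t:worst} and~\ref{t:best}), imperfect comparisons (Theorem~\ref{t:eps}) and sampling (Theorem~\ref{t:sampled}). Section~\ref{s:compute} evaluates the worst-case rate (Theorems~\ref{t:partition} and~\ref{t:random}). Section~\ref{s:opinion} derives graph conditions, Section~\ref{s:examples} gives the sharpness examples, and Section~\ref{s:conclusion} concludes. The theorems are proved in the appendices.

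\subsection*{\textbf{Notation}}
For $x\in\R^n$ let $M(x)=\max_ix_i$, $m(x)=\min_ix_i$ and $\D{x}=M(x)-m(x)$, the range of $x$. We put $\sign 0=0$. The symbols $\pmb0$ and $\pmb1$ denote constant vectors, and $\preceq$ is the componentwise order. For $V\subset\V$, $|V|$ is its cardinality, $V^c=\V\setminus V$, and $\Delta(V)$ is the set of probability vectors supported in $V$. By the \emph{minimax theorem} we mean von Neumann's theorem: a function that is affine in each of two variables, both ranging over nonempty compact convex subsets of Euclidean spaces, has a saddle point.

\section{Dynamic Modeling}\label{s:model}
We keep the model of \cite{source}. Let $\V=\{1,\dots,n\}$ with $n\ge2$, and let $\W=[w_{ij}]\in\R_{\ge0}^{n\times n}$. For $j\ne i$, the graph $\mathcal G$ has an edge from $j$ to $i$ when $w_{ji}>0$. The agents obey
\begin{equation}\label{e:sys}
\dot x_i(t)=d_i(t,x(t))+\sum_{j\in\V}w_{ji}\sign\big(x_j(t)-x_i(t)\big),\qquad i\in\V .
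\end{equation}
The diagonal of $\W$ bounds the disturbance. We call $d:\R\times\R^n\to\R^n$ \emph{admissible} if it takes values in the box $D:=\prod_i[-w_{ii},w_{ii}]$. Throughout, $L$ is a positive number with $\sum_{j\in\V}w_{ji}\le L$ for all $i$, so that no agent moves faster than $L$.

\section{Existence of Solutions}\label{s:exist}
A \emph{comparison matrix} is a matrix $s\in[-1,1]^{n\times n}$ with zero diagonal. Its entry $s_{ji}$ is the value that agent $i$ uses for $\sign(x_j-x_i)$, and it produces the velocity $g(s)$ given by
\[
g_i(s):=\sum_{j\in\V}w_{ji}s_{ji}.
\]
For $y\in\R^n$ let $\sigma(y)_{ji}:=\sign(y_j-y_i)$. For $V\subset\V$, the following operation places $V$ above $V^c$, using $s$ inside $V$ and $s'$ inside $V^c$:
\[
(s\rhd_Vs')_{ji}:=\begin{cases}
s_{ji}& i,j\in V,\\
s'_{ji}& i,j\notin V,\\
1& j\in V,\ i\notin V,\\
-1& j\notin V,\ i\in V.
\end{cases}
\]

\begin{Definition}[Tie Rule]
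A tie rule is a nonempty compact convex set $\Sigma$ of comparison matrices such that $\Sigma=-\Sigma$ and $s\rhd_Vs'\in\Sigma$ for all $s,s'\in\Sigma$ and $V\subset\V$.
\end{Definition}

A \emph{ranking} is a vector whose entries are a permutation of $1,\dots,n$. The two main tie rules are
\[
\Sigma^{\ind}:=\{\text{all comparison matrices}\},\qquad
\Sigma^{\ord}:=\conv\{\sigma(\pi)\mid\pi\text{ is a ranking}\}.
\]
The second is an affine copy of the linear ordering polytope \cite{gjr}. It is a tie rule because $\rhd_V$ is affine in each argument and combines two rankings into a ranking. The skew-symmetric comparison matrices form another tie rule, which models one shared relay for each pair of agents.

For $s\in\Sigma$ and $y\in\R^n$, let $s[y]_{ji}$ equal $\sign(y_j-y_i)$ if $y_j\ne y_i$, and $s_{ji}$ otherwise. Applying $s\mapsto s\rhd_Vs$ successively for all sets $V=\{i\mid y_i\ge c\}$ shows that $s[y]\in\Sigma$. Since $0\in\Sigma$, we get $\sigma(y)\in\Sigma$ for every $y$. Hence every tie rule lies between $\Sigma^{\ord}$ and $\Sigma^{\ind}$.

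For $\eps\ge0$, the comparisons that are correct beyond distance $\eps$ form the set
\[
\Sigma_\eps(x):=\{s\in\Sigma\mid s_{ji}=\sign(x_j-x_i)\text{ whenever }|x_j-x_i|>\eps\}.
\]
As in \cite{source}, let $\mathcal D_i(t,x)$ be the convex hull of the limits of $d_i$ along sequences converging to $(t,x)$, the constant sequence included. The map $\mathcal D:=\prod_i\mathcal D_i$ is upper semicontinuous, and its values are compact convex subsets of $D$.

\begin{Definition}[Solution]
A $\Sigma$-solution of \eqref{e:sys} is a locally absolutely continuous function $x:[t^0,\infty)\to\R^n$ such that
\begin{equation}\label{e:incl}
\dot x(t)\in\mathcal D(t,x(t))+g\big(\Sigma_0(x(t))\big)\quad\text{for almost all }t.
\end{equation}
\end{Definition}

For $\Sigma^{\ind}$, \eqref{e:incl} is the inclusion of \cite{source}. For $\Sigma^{\ord}$, note that a convex combination of matrices $\sigma(\pi)$ has an entry $\pm1$ only if each of its terms has that entry. So $\Sigma^{\ord}_0(x)$ is the convex hull of the values of $\sigma$ at the points near $x$ that have distinct coordinates. Thus, for continuous $d$, the $\Sigma^{\ord}$-solutions are exactly the solutions under Filippov's simplest convex definition \cite[\S4]{filippov}. The extremal disturbances in Theorems~\ref{t:worst} and~\ref{t:best} are constant, so both theorems remain true when only continuous disturbances are admitted.

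\begin{Theorem}\label{t:exist}
For every tie rule $\Sigma$, admissible $d$ and $(t^0,x^0)\in\R^{n+1}$, there is a $\Sigma$-solution with $x(t^0)=x^0$.
\end{Theorem}
\begin{proof}
Given in Appendix~\ref{a:exist}.
\end{proof}

A time shift of an admissible disturbance is admissible, so from now on $t^0=0$.

\section{Non-uniqueness of Solutions}\label{s:nonunique}
Exact evaluation of the signs does not make solutions unique, but it limits the speed at which a group can drift.

\begin{Example}\label{ex:triangle}
Let $n=4$, $w_{21}=w_{32}=w_{13}=1$ and $w_{41}=w_{42}=w_{43}=\lambda>0$, with all other entries zero. Agents $1,2,3$ form a directed triangle and listen to a leader, agent $4$. Consider
\[
x_1(t)=x_2(t)=x_3(t)=1+(v-\lambda)t,\qquad x_4(t)=0,
\]
with the triangle stopped at $0$ if it gets there. This is a $\Sigma$-solution exactly when some $s\in\Sigma$ has $s_{21}=s_{32}=s_{13}=v$. For $\Sigma^{\ind}$ this means $|v|\le1$. For $\Sigma^{\ord}$ it means $|v|\le1/3$: every ranking gives $|s_{21}+s_{32}+s_{13}|=1$, and averaging the three cyclic shifts of the order $1,2,3$ gives $v=1/3$.
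\end{Example}

For $\lambda\le1/3$, one initial state therefore has standard Filippov solutions that reach consensus and others that do not, although the graph has a spanning tree. We use the terminology of \cite{source}.

\begin{Definition}[Strong and Weak Consensus]
Fix $\Sigma$ and $d$. System \eqref{e:sys} achieves Strong Consensus if $\D{x(t)}\to0$ along every $\Sigma$-solution. It achieves Weak Consensus if from each initial state this happens along at least one $\Sigma$-solution.
\end{Definition}

\section{Consensus Analysis}\label{s:analysis}
\subsection{The Worst-Case Rate}
For nonempty $V\subset\V$, $i\in V$ and $s\in\Sigma$, put
\[
\beta_i^V(s):=w_{ii}+\sum_{j\in V}w_{ji}s_{ji}-\sum_{j\notin V}w_{ji}.
\]
This is the largest velocity of agent $i$ when it sees $V^c$ below it and uses $s$ within $V$. We extend the Autonomy Index and the Polarization Index of \cite{source} to tie rules by
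\begin{align}
\Aut_\Sigma(V)&:=\max_{s\in\Sigma}\min_{i\in V}\beta_i^V(s)
=\min_{p\in\Delta(V)}\max_{s\in\Sigma}\sum_{i\in V}p_i\beta_i^V(s),\label{e:A}\\
\Pol_\Sigma&:=\max_{\substack{V_1,V_2\ne\emptyset\\V_1\cap V_2=\emptyset}}\big[\Aut_\Sigma(V_1)+\Aut_\Sigma(V_2)\big].\label{e:P}
\end{align}
The two expressions in \eqref{e:A} agree by the minimax theorem. Note that $|\Aut_\Sigma(V)|\le L$ and $|\Pol_\Sigma|\le2L$. We use the subscripts $\ind$ and $\ord$ for the two main rules, so that $\Pol_{\ord}\le\Pol_\Sigma\le\Pol_{\ind}$.

For $\Sigma^{\ind}$ the best $s$ has all off-diagonal entries equal to $1$, and $\Pol_{\ind}$ is the index of \cite{source} in the form of Theorem 3 there. For exact signs,
\begin{equation}\label{e:Aord}
\Aut_{\ord}(V)=\min_{p\in\Delta(V)}\Bigg[\sum_{i\in V}p_i\Big(w_{ii}-\sum_{j\notin V}w_{ji}\Big)
+\max_{\pi}\sum_{\substack{i,j\in V\\ \pi_i<\pi_j}}(p_iw_{ji}-p_jw_{ij})\Bigg],
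\end{equation}
where $\pi$ runs over rankings. Edges inside $V$ thus contribute only through their failure to be balanced.

\begin{Theorem}\label{t:worst}
Let $\Sigma$ be a tie rule. Every $\Sigma$-solution with an admissible disturbance satisfies
\begin{equation}\label{e:worst}
\D{x(t)}\le\max\big\{0,\D{x(0)}+\Pol_\Sigma t\big\}\qquad\forall t\ge0 .
\end{equation}
For each $r\ge0$ there are a constant admissible disturbance and a $\Sigma$-solution with $\D{x(0)}=r$ for which equality holds at all $t\ge0$.
\end{Theorem}
\begin{proof}
Given in Appendix~\ref{a:worst}.
\end{proof}

In Example~\ref{ex:triangle}, sets containing the leader have Autonomy Index at most $0$, and proper subsets of the triangle have index $-1-\lambda$. So the triangle and the leader form the optimal pair, with $\Pol_{\ord}=1/3-\lambda$ and $\Pol_{\ind}=1-\lambda$.

\subsection{The Best-Case Rate}
Define the \emph{Separation Index}
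\begin{equation}\label{e:S}
\Sep_\Sigma:=\max_{\substack{\pmb1^Tz=0\\ \|z\|_1=2}}\Big[\sum_{i\in\V}w_{ii}|z_i|-\max_{s\in\Sigma}z^Tg(s)\Big].
\end{equation}
Here $z^Tx$ is the difference between weighted averages over two disjoint groups. The bracket is a rate at which the disturbance can increase this difference, whichever comparisons are used.

\begin{Theorem}\label{t:best}
Let $\Sigma$ be a tie rule. For every admissible disturbance and every initial state, some $\Sigma$-solution satisfies
\begin{equation}\label{e:best}
\D{x(t)}\le\max\big\{0,\D{x(0)}+\Sep_\Sigma t\big\}\qquad\forall t\ge0 .
\end{equation}
For each $r\ge0$ there are a constant admissible disturbance and an initial state of range $r$ from which every $\Sigma$-solution satisfies the reverse inequality at all $t\ge0$.
\end{Theorem}
\begin{proof}
Given in Appendix~\ref{a:best}.
\end{proof}

\begin{Corollary}\label{c:criteria}
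For every tie rule, $\Sep_\Sigma\le\Pol_\Sigma$, and the following hold.
\begin{enumerate}
\item Strong Consensus holds for all admissible $d$ if and only if $\Pol_\Sigma<0$. In that case $r/|\Pol_\Sigma|$ is the largest consensus time over all admissible $d$ and all solutions with initial range $r$.
\item Weak Consensus holds for all admissible $d$ if and only if $\Sep_\Sigma<0$. In that case $r/|\Sep_\Sigma|$ is the least $T$ such that, for every admissible $d$ and initial state of range $r$, some solution is at consensus from time $T$ on.
\end{enumerate}
\end{Corollary}
\begin{proof}
The two parts are read off from Theorems~\ref{t:worst} and~\ref{t:best}. For the inequality, apply \eqref{e:worst} to a solution in the second half of Theorem~\ref{t:best}, with $r=1$ and small $t>0$.
\end{proof}

\subsection{Imperfect Comparisons}
\begin{Definition}[$\eps$-Solution]
An $\eps$-solution for $\Sigma$ is a locally absolutely continuous function with $\dot x(t)\in D+g(\Sigma_\eps(x(t)))$ for almost all $t$.
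\end{Definition}

Every $\Sigma$-solution with an admissible disturbance is an $\eps$-solution for all $\eps>0$. Along a general $\eps$-solution, the leading agents need not share a velocity, and they may overtake one another repeatedly. The derivative of the range can then exceed $\Pol_\Sigma$, and the task is to bound the accumulated excess.

\begin{Theorem}\label{t:eps}
Let $\Sigma$ be a tie rule and $\eps>0$. Put $\eta:=2^n\eps$ and $K:=5nL\eta$. Every $\eps$-solution for $\Sigma$ satisfies $\D{x(t)}<\rho(t)$ for all $t\ge0$, where
\begin{equation}\label{e:rho}
\dot\rho=\Pol_\Sigma+\frac K\rho,\qquad\rho(0)=\D{x(0)}+\eta .
\end{equation}
\end{Theorem}
\begin{proof}
Given in Appendix~\ref{a:eps}.
\end{proof}

\begin{Corollary}\label{c:eps}
In Theorem~\ref{t:eps} write $\Pol=\Pol_\Sigma$ and $\rho_0=\D{x(0)}+\eta$.
\begin{enumerate}
\item If $\Pol<0$, then $\D{x(t)}\le 2K/|\Pol|$ for all
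$t\ge\frac{\rho_0}{|\Pol|}+\frac K{\Pol^2}\ln\big(1+\frac{|\Pol|\rho_0}K\big)$.
\item If $\Pol=0$, then $\D{x(t)}\le\sqrt{\rho_0^2+2Kt}$ for all $t\ge0$.
\item If $\Pol>0$, then $\D{x(t)}\le\rho_0+\Pol t+\frac K\Pol\ln\big(1+\frac{\Pol t}{\rho_0}\big)$ for all $t\ge0$.
\end{enumerate}
\end{Corollary}
\begin{proof}
In case (1) let $\rho_*=K/|\Pol|$. The interval $(0,2\rho_*]$ is forward invariant. If $\rho_0>2\rho_*$, separation of variables shows that it is entered at time $[\rho_0-2\rho_*+\rho_*\ln(\rho_0/\rho_*-1)]/|\Pol|$. In case (2) the bound equals $\rho(t)$. In case (3), insert $\rho(t)\ge\rho_0+\Pol t$ into the right-hand side of \eqref{e:rho} and integrate.
\end{proof}

Section~\ref{s:examples} shows that both logarithms and the square root really occur.

Now consider a digital implementation with a common sampling period $h>0$. Each state is measured once per period, with error at most $\delta$, and all comparisons use these same measured values:
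\begin{equation}\label{e:sampled}
x^{k+1}=x^k+h\big[d^k+g(\sigma(x^k+e^k))\big],\qquad d^k\in D,\quad\|e^k\|_\infty\le\delta .
\end{equation}
The next theorem identifies $\Pol_{\ord}$ as the relevant rate for this system.

\begin{Theorem}\label{t:sampled}
The piecewise linear interpolation of any trajectory of \eqref{e:sampled} is an $\eps$-solution for $\Sigma^{\ord}$ with $\eps=2\delta+2Lh$, so Theorem~\ref{t:eps} applies to it. Conversely, there is $c_n>0$, depending only on $n$, with the following property. If $Lh\le c_n\delta$, then for each $r\ge0$ some trajectory of \eqref{e:sampled} has $\D{x^0}=r$ and
\[
\D{x^k}\ge r+\Pol_{\ord}\,kh-\delta\qquad\forall k\ge0 .
\]
\end{Theorem}
\begin{proof}
Given in Appendix~\ref{a:sampled}.
\end{proof}

\section{Computation of $\Pol_\Sigma$}\label{s:compute}
To decide Strong Consensus and find the consensus time, it suffices to examine partitions. For $\Sigma^{\ind}$ this is \cite[Lemma 3]{source}.

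\begin{Theorem}\label{t:partition}
For a tie rule $\Sigma$, let $z^*:=\max_{\emptyset\ne V\subsetneq\V}[\Aut_\Sigma(V)+\Aut_\Sigma(V^c)]$. Then $z^*\le\Pol_\Sigma$, with equality whenever $z^*\le0$.
\end{Theorem}
\begin{proof}
Given in Appendix~\ref{a:partition}.
\end{proof}

Call a set $C\subset\V$ \emph{detail-balanced} if there are $\nu_i>0$, $i\in C$, with $\nu_iw_{ji}=\nu_jw_{ij}$ for all $i,j\in C$. Matrices in $\Sigma^{\ord}$ are skew-symmetric, so in that case
\begin{equation}\label{e:cancel}
\sum_{i,j\in V}\nu_iw_{ji}s_{ji}=0\qquad\text{for all }V\subset C,\ s\in\Sigma^{\ord}.
\end{equation}

\begin{Corollary}\label{c:balanced}
Suppose $\V$ is detail-balanced. Put
\[
\gamma(V):=\frac{\sum_{i\in V}\nu_i\big(w_{ii}-\sum_{j\notin V}w_{ji}\big)}{\sum_{i\in V}\nu_i},\qquad
\gamma^*:=\max_{\emptyset\ne V\subsetneq\V}[\gamma(V)+\gamma(V^c)].
\]
Then $\gamma^*\le\Sep_{\ord}\le\Pol_{\ord}$, and the three are equal if $\gamma^*\le0$.
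\end{Corollary}
\begin{proof}
Let $p^V\in\Delta(V)$ be proportional to $\nu$ on $V$. By \eqref{e:cancel}, taking $p=p^V$ in \eqref{e:A} gives $z^*\le\gamma^*$, and taking $z=p^V-p^{V^c}$ in \eqref{e:S} gives $\gamma^*\le\Sep_{\ord}$. Now use Corollary~\ref{c:criteria} and Theorem~\ref{t:partition}.
\end{proof}

For an undirected graph with unit weights and $w_{ii}=\omega$, we have $\gamma^*=2(\omega-\delta_{\mathcal G})$. Here $\delta_{\mathcal G}=\frac n2\min_V\frac{e(V,V^c)}{|V||V^c|}$, with $e(V,V^c)$ the number of edges across the cut, is the minimum density in the sufficient condition of \cite{coraggio}. Computing this minimum is NP-hard \cite{bonsma}, and hence so is computing $\Pol_{\ord}$ or $\Sep_{\ord}$ (take $\omega=0$). On random graphs, however, $\Pol_{\ord}$ is easy to estimate.

\begin{Theorem}\label{t:random}
Let $w_{ii}=\omega$ for all $i$, and let the off-diagonal entries of $\W$ lie in $[0,1]$. Then $\Pol_{\ind}\ge2\omega-2$. If these entries are independent, equal to $1$ with probability $q$ and to $0$ otherwise, then with probability at least $1-3/n$,
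\[
\big|\Pol_{\ord}-(2\omega-qn)\big|\le2\sqrt{n\ln n}.
\]
\end{Theorem}
\begin{proof}
Given in Appendix~\ref{a:random}.
\end{proof}

Thus the criterion of \cite{source} fails on all these graphs once $\omega\ge1$, and its time bound is never below $r/2$. With exact signs and fixed $q>0$, the disturbance threshold is $(1+o(1))qn/2$ with high probability, and the worst consensus time for $\omega=0$ is $(1+o(1))r/(qn)$.

\section{Opinion Dynamics and Graph-Based Conditions for Consensus}\label{s:opinion}
In the opinion model of \cite{source}, a partition into two strong communities rules out Strong Consensus \cite[Corollary 3]{source}. This depends on members of a community each regarding the others as more extreme than themselves. If comparisons are consistent with a ranking, \eqref{e:Aord} shows that mutual reinforcement requires unbalanced influence. The next two results make this precise.

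In this section $\Sigma=\Sigma^{\ord}$ and there are no disturbances, that is, $w_{ii}=0$. A \emph{source component} is a strongly connected component that no edge enters. A graph has a spanning tree exactly when it has one source component. A single node counts as detail-balanced.

\begin{Corollary}\label{c:weak}
With exact signs and no disturbances, Weak Consensus holds if and only if at most one source component of $\mathcal G$ is detail-balanced.
\end{Corollary}
\begin{proof}
Since $\Sigma^{\ord}=-\Sigma^{\ord}$, we have $\Sep_{\ord}\ge0$ exactly when some $z\ne\pmb0$ with $\pmb1^Tz=0$ makes
\[
z^Tg(s)=\sum_{i<j}(z_iw_{ji}-z_jw_{ij})s_{ji}
\]
vanish on $\Sigma^{\ord}$. Exchanging two consecutive agents of a ranking shows that this means $z_iw_{ji}=z_jw_{ij}$ for all $i,j$. For such a $z$, if $z_i\ne0$ and $w_{ji}>0$, then $w_{ij}>0$ and $z_j$ has the sign of $z_i$. So the nodes from which $i$ is reachable form a detail-balanced source component, on which $z$ has constant sign. As $z$ takes both signs, there are two such components. Conversely, given two such components, the difference of their normalized vectors $\nu$, extended by zero, is such a $z$. Apply Corollary~\ref{c:criteria}.
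\end{proof}

\begin{Corollary}\label{c:structural}
Fix the edge set of $\mathcal G$. With exact signs and no disturbances, Strong Consensus holds for every choice of positive edge weights if and only if $\mathcal G$ has a spanning tree and each of its simple directed cycles has length $2$ or $n$.
\end{Corollary}
\begin{proof}
Taking $s=0$ shows that a source component has $\Aut_{\ord}\ge0$, so two of them give $\Pol_{\ord}\ge0$. Next let $C$ be a cycle of length $k$ with $3\le k<n$, and let $v\notin C$. Give weight $1$ to the edges of $C$ and weight $1/(7n)$ to all others. Averaging the $k$ cyclic shifts of a ranking of $C$ gives $s_{ji}=(k-2)/k\ge1/3$ on every edge of $C$. Hence $\Aut_{\ord}(C)+\Aut_{\ord}(\{v\})\ge1/3-2/7>0$.

Conversely, assume both conditions and let $\emptyset\ne V\subsetneq\V$. Let $C$ be a source component of the subgraph induced by $V$. All simple directed cycles in $C$ have length $2$, so $C$ is a tree with every edge present in both directions. It is therefore detail-balanced, say with $\nu\in\Delta(C)$. By \eqref{e:A} and \eqref{e:cancel},
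\[
\Aut_{\ord}(V)\le-\sum_{i\in C}\nu_i\sum_{j\notin V}w_{ji}\le0 .
\]
The last inequality is strict unless $C$ is the source component of $\mathcal G$. Two disjoint sets cannot both contain that component, so $\Pol_{\ord}<0$.
\end{proof}

\section{Illustrative Examples}\label{s:examples}
\subsection{A Trajectory That Accumulates Errors}
Let $n=3$, $w_{21}=w_{32}=w_{13}=1$ and $w_{ii}=\omega>0$, with the other entries zero. For any tie rule, every nonempty proper subset has Autonomy Index $\omega-1$. So $\Pol:=\Pol_\Sigma=2(\omega-1)$.

Start from $[0,\eps,r]^T$ with $r\ge\eps$. Use the comparison matrix $\sigma([1,2,3]^T)$ and the disturbance $[-\omega,\omega,\omega]^T$ for $0\le t\le r/2$. The velocity is $[1-\omega,1+\omega,\omega-1]^T$, so
\[
x_2-x_1=\eps+2\omega t>0,\qquad x_3-x_1=r+\Pol t>0,\qquad x_2-x_3=\eps-r+2t\le\eps .
\]
Hence this is an $\eps$-solution for every tie rule. It ends at a translate of $[0,\omega r+\eps,\omega r]^T$. After a change of sign, a cyclic relabeling and a translation, this state is $[0,\eps,\omega r+\eps]^T$. These operations preserve $\eps$-solutions, so the construction can be repeated. We obtain an $\eps$-solution with range $r_k$ at time $t_k$, where $r_0=r$, $t_0=0$ and
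\[
r_{k+1}=\omega r_k+\eps,\qquad t_{k+1}=t_k+r_k/2 .
\]
It follows that
\begin{equation}\label{e:ratchet}
\frac{r_{k+1}-r_k}{t_{k+1}-t_k}=\Pol+\frac{2\eps}{r_k},\qquad r_k=r+\Pol t_k+k\eps .
\end{equation}
The first identity is a discrete form of \eqref{e:rho}. Up to the value of the constant, the correction in Theorem~\ref{t:eps} is therefore attained.

\subsection{Examples with $\Pol<0$, $\Pol=0$ and $\Pol>0$}
For $\omega=1/2$ we have $\Pol=-1$ and $2^{-k}r\le r_k\le2^{-k}r+2\eps$, and the range is at least $2^{-k}r$ throughout $[0,t_k]$. Fix $C\ge1$, let $r>C\eps$, and take the largest $k$ with $2^{-k}r>C\eps$. By \eqref{e:ratchet}, the range stays above $C\eps$ until time $r+\eps\log_2(r/\eps)-O(\eps)$, where the implied constant depends only on $C$.

For $\omega=1$ we have $\Pol=0$ and $r_{k+1}^2-r_k^2\ge4\eps(t_{k+1}-t_k)$, so $r_k\ge\sqrt{r^2+4\eps t_k}$. The range never increases along a solution, yet for every $\eps>0$ it is unbounded along some $\eps$-solution.

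For $\omega=2$ we have $\Pol=2$ and $r_k+\eps=2^k(r+\eps)$. So $r_k\ge r+\Pol t_k+\eps\log_2\big(1+\Pol t_k/(r+\eps)\big)$. These three examples match the three cases of Corollary~\ref{c:eps}.

\section{Conclusion}\label{s:conclusion}
For scalar agents on a fixed weighted directed graph, we found the worst-case and best-case rates of the signum protocol under every tie rule. This settles the case of exact signs raised in \cite{source} and characterizes Weak Consensus under all admissible disturbances. The worst-case rate also controls imperfect comparisons for all time, up to a correction of optimal order.

Two questions remain. We do not know whether the factor $2^n$ in Theorem~\ref{t:eps} is needed. Also, the lower bound in Theorem~\ref{t:sampled} uses measurement errors, so for the sampled system with $\delta=0$ we have only the upper bound.

\appendix

\section{Proof of Theorem~\ref{t:exist}}\label{a:exist}
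We begin with a standard closure property.

\begin{Lemma}\label{l:closure}
Let $d$ be admissible, let $\eps_k\to0$, and let $x^{(k)}:[0,\infty)\to\R^n$ be locally absolutely continuous with $x^{(k)}(0)=x^0$. Suppose that for almost all $t$,
\[
\dot x^{(k)}(t)\in\mathcal D(t',x')+g\big(\Sigma_{\eps_k}(x^{(k)}(t))\big)
\]
for some $(t',x')$ within distance $\eps_k$ of $(t,x^{(k)}(t))$. Then a subsequence converges locally uniformly to a $\Sigma$-solution.
\end{Lemma}
\begin{proof}
All components are $L$-Lipschitz, so a subsequence has a Lipschitz limit $x$ by the Arzel\`a--Ascoli theorem. Fix a time $t$ at which $x$ is differentiable, and let $\gamma>0$. For $u$ near $t$ and $k$ large, $\Sigma_{\eps_k}(x^{(k)}(u))\subset\Sigma_0(x(t))$. By upper semicontinuity of $\mathcal D$, $\dot x^{(k)}(u)$ then lies in the closed $\gamma$-neighborhood of $\mathcal D(t,x(t))+g(\Sigma_0(x(t)))$. This neighborhood is closed and convex. It therefore contains the difference quotients of $x$ near $t$, and hence $\dot x(t)$. Let $\gamma\to0$.
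\end{proof}

The next lemma contains Theorem~\ref{t:exist}. It builds a solution that resolves ties according to a prescribed $s$.

\begin{Lemma}\label{l:steer}
Let $s\in\Sigma$ and $x^0\in\R^n$, and suppose $d^-\preceq d(\cdot,\cdot)\preceq d^+$ with $d^\pm\in D$. There is a $\Sigma$-solution with $x(0)=x^0$ such that the following hold for all nonempty $V\subset\V$, $c\in\R$, $a\in[-L,L]$ and $\tau>0$.
\begin{enumerate}
\item Suppose each $i\in V$ satisfies either $x_i^0\ge c+2L\tau$, or both $x^0_i\ge c$ and
\[
d_i^-+\sum_{j\in V}w_{ji}s_{ji}-\sum_{j\notin V}w_{ji}\ge a .
\]
Then $x_i(t)\ge c+at$ for all $i\in V$ and $t\in[0,\tau]$.
\item Suppose each $i\in V$ satisfies either $x_i^0\le c-2L\tau$, or both $x^0_i\le c$ and
\[
d_i^++\sum_{j\in V}w_{ji}s_{ji}+\sum_{j\notin V}w_{ji}\le a .
\]
Then $x_i(t)\le c+at$ for all $i\in V$ and $t\in[0,\tau]$.
\end{enumerate}
\end{Lemma}
\begin{proof}
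Fix $h>0$. Given $x^k$, sort its coordinates and cut them into blocks at every gap larger than $2Lh$. Let $\hat x^k$ replace each coordinate by the smallest one in its block, and put
\[
x^{k+1}=x^k+h\big[d(kh,x^k)+g(s[\hat x^k])\big].
\]
A block has diameter at most $2(n-1)Lh$, and differences of coordinates change by at most $2Lh$ in one step. So $s[\hat x^k]\in\Sigma_{2nLh}(y)$ for every $y$ on the segment from $x^k$ to $x^{k+1}$. By Lemma~\ref{l:closure}, the polygons converge to a $\Sigma$-solution along some sequence $h\to0$.

For (1), it suffices to show that $x_i^k\ge c+akh$ for $i\in V$ and $kh\le\tau$. If $x_i^0\ge c+2L\tau$, this follows from the speed limit and $a\le L$. For the other agents we use induction on $k$. If $x_i^k\ge c+akh+2Lh$, the inequality survives one more step. Otherwise every $j\in V$ has $x_j^k>x_i^k-2Lh$. Then $\hat x_j^k\ge\hat x_i^k$, and so $s[\hat x^k]_{ji}\ge s_{ji}$. Hence the velocity of agent $i$ in this step is at least $a$. Part (2) is proved by reversing the inequalities.
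\end{proof}

\section{Proof of Theorem~\ref{t:worst}}\label{a:worst}
The upper bound follows the argument of \cite{source}. At almost every $t$, the functions $x$, $M(x)$ and $m(x)$ are differentiable and $\dot x\in D+g(s)$ for some $s\in\Sigma_0(x(t))$. Suppose $\D{x(t)}>0$, and let $V_1$ and $V_2$ be the disjoint sets of maximal and minimal agents. For $i\in V_1$ the nonnegative function $M(x)-x_i$ vanishes at $t$, so
\[
\tfrac{d}{dt}M(x)=\dot x_i\le\beta_i^{V_1}(s).
\]
Taking the minimum over $i$ gives $\frac d{dt}M(x)\le\Aut_\Sigma(V_1)$. In the same way, $-\frac d{dt}m(x)\le\min_{i\in V_2}\beta_i^{V_2}(-s)\le\Aut_\Sigma(V_2)$. So $\frac d{dt}\D{x}\le\Pol_\Sigma$ almost everywhere on the set where the range is positive.

Now let $\D{x(t)}>0$. If the range has no zero in $[0,t]$, integration gives \eqref{e:worst}. Otherwise let $t'$ be its last zero. Then $0<\D{x(t)}\le\Pol_\Sigma(t-t')$, so $\Pol_\Sigma>0$ and \eqref{e:worst} holds again.

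For equality, let $(V_1,V_2)$ attain \eqref{e:P}, and let $s^1$ and $s^2$ attain the maximum defining $\Aut_\Sigma(V_1)$ and $\Aut_\Sigma(V_2)$. Put
\begin{equation}\label{e:extremal}
s=s^1\rhd_{V_1}(-s^2),\qquad
(x_i^0,d_i)=\begin{cases}(r,w_{ii})&i\in V_1,\\(0,-w_{ii})&i\notin V_1.\end{cases}
\end{equation}
Take the solution of Lemma~\ref{l:steer} with $d^\pm=d$. Since $\tau$ is arbitrary, part (1) gives $x_i(t)\ge r+\Aut_\Sigma(V_1)t$ on $V_1$, and part (2) gives $x_i(t)\le-\Aut_\Sigma(V_2)t$ on $V_2$, for all $t\ge0$. So $\D{x(t)}\ge\max\{0,r+\Pol_\Sigma t\}$. \qed

\section{Proof of Theorem~\ref{t:best}}\label{a:best}
Since $\Sigma=-\Sigma$, we have $\min_{s\in\Sigma}z^Tg(s)=-\max_{s\in\Sigma}z^Tg(s)$.

For the lower bound, let $z$ attain \eqref{e:S}, and put $d_i=w_{ii}\sign z_i$ and $x_i^0=\frac r2\sign z_i$. Then $\D{x^0}=z^Tx^0=r$, and every solution has $z^T\dot x\ge\Sep_\Sigma$ almost everywhere. The positive and negative parts of $z$ are probability vectors. So $\D{x(t)}\ge z^Tx(t)\ge r+\Sep_\Sigma t$.

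For the upper bound, fix $\gamma>0$ and put $\tau=\gamma/(2nL)$. Let $y$ be a state with $\D{y}\ge\gamma$. Its sorted coordinates have a gap of length at least $\gamma/n=2L\tau$. Let $R$ be the set of agents above this gap, and put
\[
a^+(s)=\max_{i\in R}\big(w_{ii}+g_i(s)\big),\qquad a^-(s)=\max_{i\notin R}\big(w_{ii}-g_i(s)\big).
\]
By the minimax theorem,
\[
\min_{s\in\Sigma}\big[a^+(s)+a^-(s)\big]
=\max_{\substack{p\in\Delta(R)\\q\in\Delta(R^c)}}\min_{s\in\Sigma}\Big[\sum_iw_{ii}(p_i+q_i)+(p-q)^Tg(s)\Big]\le\Sep_\Sigma .
\]
Apply Lemma~\ref{l:steer} from the state $y$, with a minimizing $s$, $V=\V$ and $d_i^\pm=\pm w_{ii}$. Use part (2) with $c=M(y)$ and $a=a^+(s)$, and part (1) with $c=m(y)$ and $a=-a^-(s)$. The resulting solution has range at most $\D{y}+\Sep_\Sigma t$ after time $t\le\tau$. By a time shift, this works from any starting time.

If instead $\D{y}<\gamma$, any solution from $y$ has range at most $\gamma+2L\tau\le2\gamma$ for time $\tau$. Concatenate pieces of length $\tau$ of these two kinds, starting from a state of range $r$. Considering the last piece of the second kind that begins by time $t$, if there is one, we get
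\[
\D{x(t)}\le\max\big\{r+\Sep_\Sigma t,\ 2\gamma+\max\{0,\Sep_\Sigma\}t\big\}\le\max\{0,r+\Sep_\Sigma t\}+2\gamma .
\]
Let $\gamma\to0$ and apply Lemma~\ref{l:closure}. \qed

\section{Proof of Theorem~\ref{t:eps}}\label{a:eps}
The main step is Lemma~\ref{l:local}: a group that stays separated from the other agents gains only a bounded multiple of $\eps$ from wrong comparisons, however long it stays separated. Two preparatory lemmas are needed. They use the following consequence of the definitions. For nonempty $V,V'\subset\V$,
\begin{equation}\label{e:stack}
\begin{aligned}
\beta_i^{V\cup V'}(s\rhd_Vs')&=\beta_i^V(s)&&\text{for }i\in V,\\
\beta_i^{V\cup V'}(s\rhd_Vs')&\ge\beta_i^{V'}(s')&&\text{for }i\in V'\setminus V.
\end{aligned}
\end{equation}

Formula \eqref{e:A} supplies a different weight vector for each set. The first lemma finds one vector that serves for all subsets at once.

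\begin{Lemma}\label{l:weights}
Let $R\subset\V$ be nonempty, and suppose $\Aut_\Sigma(V)\le a$ for all nonempty $V\subset R$. Then there is $p\in\Delta(R)$ such that
\[
\sum_{i\in V}p_i\big(\beta_i^V(s)-a\big)\le0\qquad\text{for all nonempty }V\subset R\text{ and all }s\in\Sigma .
\]
\end{Lemma}
\begin{proof}
For $b\in\R^R_{\ge0}$ let $\Aut^b(V)=\max_{s\in\Sigma}\min_{i\in V}(\beta_i^V(s)+b_i)$, which is continuous in $b$. Consider the set of $b\succeq\pmb0$ such that $\Aut^b(V)\le a$ for all nonempty $V\subset R$. It is closed, it contains $\pmb0$, and the constraints for singletons make it bounded. Choose $b$ in this set with the largest sum of entries, and call $V$ \emph{tight} if $\Aut^b(V)=a$.

Each $i\in R$ lies in a tight set, since otherwise $b_i$ could be increased. By \eqref{e:stack}, a union of two tight sets is tight. So $R$ is tight. The minimax theorem gives $s^*\in\Sigma$ and $p\in\Delta(R)$ with
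\[
\beta_i^R(s^*)+b_i\ge a\quad\forall i\in R,\qquad
\sum_{i\in R}p_i\big(\beta_i^R(s')+b_i-a\big)\le0\quad\forall s'\in\Sigma .
\]
Take $s'=s\rhd_Vs^*$. By \eqref{e:stack} with $V'=R$, the terms with $i\notin V$ are nonnegative, and each term with $i\in V$ is at least $p_i(\beta_i^V(s)-a)$.
\end{proof}

The positive entries of $p$ may be arbitrarily small. The second lemma passes from weighted sums to single coordinates with a constant that does not depend on the weights.

\begin{Lemma}\label{l:mass}
Let $Z=\{1,\dots,k\}$, $p_1,\dots,p_k>0$ and $\eps>0$, and let $y:[0,T]\to\R^k$ be Lipschitz with $y(0)\preceq\pmb0$. Call a nonempty $U\subset Z$ detached at time $t$ if
\[
y_i(t)>\eps\quad\forall i\in U,\qquad y_i(t)-y_j(t)>\eps\quad\forall i\in U,\ j\in Z\setminus U .
\]
Suppose that for almost all $t$, every detached $U$ has $\sum_{i\in U}p_i\dot y_i(t)\le0$. Then $y_i(t)\le(2^{k+1}-2)\eps$ for all $i$ and $t$.
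\end{Lemma}
\begin{proof}
Relabel so that $p_1\ge\dots\ge p_k$. Define
\[
\kappa_k=1,\qquad
\kappa_i=\min\Big\{\kappa_{i+1}\frac{p_i}{p_{i+1}},\ 1+\sum_{l>i}\kappa_l\Big\}\quad(1\le i<k),\qquad
\kappa_0=1+\sum_{l=1}^k\kappa_l .
\]
Then $\kappa_1\ge\dots\ge\kappa_k=1$, and $\kappa_i/p_i$ is nondecreasing in $i$. The quantity $1+\sum_{l>i}\kappa_l$ at most doubles when $i$ decreases by one, so $\kappa_0\le2^k$. For distinct $i,l\in Z$ put
\[
c_{il}=\min\{\kappa_l,\ \kappa_ip_l/p_i\}.
\]
Then $0<c_{il}\le\kappa_l$ and $p_ic_{il}=p_lc_{li}$. Moreover $c_{il}=\kappa_l$ whenever $\kappa_l/p_l\le\kappa_i/p_i$. All sums below run within $Z$. We claim that
\begin{equation}\label{e:c}
c_{ij}+c_{ji}-\sum_{l\ne i,j}|c_{il}-c_{jl}|>1\qquad\text{for }i\ne j .
\end{equation}
By symmetry assume $i<j$, so that $c_{ji}=\kappa_i$. Let $u\ge i$ be the largest index with $\kappa_u/p_u=\kappa_i/p_i$. Either $u=k$, or the minimum defining $\kappa_u$ is not attained by its first argument. In both cases $\kappa_u=1+\sum_{l>u}\kappa_l$. For $l\le u$ we have $c_{il}=c_{jl}=\kappa_l$, and for $l>u$ we have $|c_{il}-c_{jl}|\le\kappa_l$. So the sum in \eqref{e:c} is at most $\kappa_u-1\le c_{ji}-1$. As $c_{ij}>0$, the claim follows.

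For $U\subset Z$, including $U=\emptyset$, define
\[
\Phi_U(y)=\sum_{i\in U}p_i\Big(y_i-\eps\kappa_0-\eps\sum_{l\notin U}c_{il}\Big),\qquad\Phi=\max_{U}\Phi_U\ge0 .
\]
Let a nonempty $U$ attain the maximum at $y$, and put $\phi_l=1$ for $l\in U$ and $\phi_l=-1$ otherwise. For $i\in U$ and $j\notin U$ we have $\Phi_U\ge\Phi_{U\setminus\{i\}}$ and $\Phi_U\ge\Phi_{U\cup\{j\}}$. Using $p_ic_{il}=p_lc_{li}$, these inequalities become
\[
y_i\ge\eps\Big(\kappa_0-\sum_{l\ne i}\phi_lc_{il}\Big),\qquad
y_j\le\eps\Big(\kappa_0-\sum_{l\ne j}\phi_lc_{jl}\Big).
\]
The first gives $y_i\ge\eps(1+\kappa_i)>\eps$. Subtracting the second from the first and using \eqref{e:c},
\[
y_i-y_j\ge\eps\Big(c_{ij}+c_{ji}-\sum_{l\ne i,j}\phi_l(c_{il}-c_{jl})\Big)>\eps .
\]
So every nonempty maximizer is detached.

For almost all $t$, the derivative of $\Phi(y(t))$ equals $\sum_{i\in U}p_i\dot y_i(t)$ for any maximizer $U$, and is therefore at most $0$. Since $\Phi(y(0))=0$, we get $\Phi(y(t))=0$ for all $t$. Finally, $\Phi_{\{i\}}(y(t))\le0$ gives
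\[
y_i(t)\le\eps\Big(\kappa_0+\sum_{l\ne i}\kappa_l\Big)=\eps(2\kappa_0-1-\kappa_i)\le(2^{k+1}-2)\eps .\qedhere
\]
\end{proof}

\begin{Lemma}\label{l:local}
Let $x$ be an $\eps$-solution on $[0,T]$, with $\eps>0$. Let $R\subset\V$ be nonempty, with $x_i(t)-x_j(t)>\eps$ for all $i\in R$, $j\notin R$ and $t\in[0,T]$. Put $a=\max_{\emptyset\ne V\subset R}\Aut_\Sigma(V)$. Then
\[
M(x(t))\le M(x(0))+at+(2^{|R|+1}-2)\eps\qquad\forall t\in[0,T].
\]
\end{Lemma}
\begin{proof}
Put $R_1=R$. While $R_l\ne\emptyset$, apply Lemma~\ref{l:weights} to $R_l$ and $a$. Let $p^l$ be the resulting vector, let $Z_l$ be its support, and put $R_{l+1}=R_l\setminus Z_l$. The sets $Z_l$ partition $R$. Let $H_0=0$ and $H_l=H_{l-1}+(2^{|Z_l|+1}-2)\eps$. We show by induction on $l$ that
\[
x_i(t)\le M(x(0))+at+H_l\qquad\text{for }i\in Z_l,\ t\in[0,T].
\]

Put $y_i(t)=x_i(t)-M(x(0))-at-H_{l-1}$. Then $y(0)\preceq\pmb0$, and by the inductive hypothesis $y_j\le0$ throughout for $j\in R\setminus R_l$. Take a time $t$ with $\dot x(t)\in D+g(s)$ and $s\in\Sigma_\eps(x(t))$. Let $U\subset Z_l$ be detached at $t$ in the sense of Lemma~\ref{l:mass}, and put $V=U\cup R_{l+1}\subset R_l$.

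An agent $j\notin V$ belongs to $Z_l\setminus U$, to $R\setminus R_l$, or to $R^c$. In each case it lies more than $\eps$ below every $i\in U$, so $s_{ji}=-1$. Hence $\dot y_i\le\beta_i^V(s)-a$ for $i\in U$. Since $p^l$ vanishes on $R_{l+1}$,
\[
\sum_{i\in U}p_i^l\dot y_i\le\sum_{i\in V}p_i^l\big(\beta_i^V(s)-a\big)\le0 .
\]
Lemma~\ref{l:mass} on $Z_l$ completes the inductive step. The function $k\mapsto2^{k+1}-2$ is superadditive, so every $H_l$ is at most $(2^{|R|+1}-2)\eps$. As $M(x(t))$ is attained in $R$, the lemma follows.
\end{proof}

We turn to Theorem~\ref{t:eps} and write $\Pol=\Pol_\Sigma$. At $\rho=\eta$ the right-hand side of \eqref{e:rho} is $\Pol+5nL>0$. So $\rho$ exists for all $t\ge0$, and $\rho\ge\eta\ge2n\eps$. Suppose the theorem fails, and let $t>0$ be the first time with $\D{x(t)}=\rho(t)$. Put
\[
\tau=\min\Big\{t,\ \frac{\rho(t)}{4nL}\Big\}.
\]

The sorted coordinates of $x(t)$ have a gap longer than $\rho(t)/n$. Let $R$ be the set of agents above it, and let $k=|R|$, so that $1\le k\le n-1$. During $[t-\tau,t]$, differences of coordinates change by at most $2L\tau\le\rho(t)/(2n)$. So on this interval $R$ lies above $R^c$ by more than $\rho(t)/(2n)\ge\eps$. Apply Lemma~\ref{l:local} there to $x$ and $R$, and also to $-x$ and $R^c$. The function $-x$ is an $\eps$-solution because $\Sigma=-\Sigma$ and $D=-D$. The two values of $a$ sum to at most $\Pol$, and
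\[
(2^{k+1}-2)+(2^{n-k+1}-2)=2^n-(2^k-2)(2^{n-k}-2)\le2^n .
\]
Therefore
\begin{equation}\label{e:window}
\rho(t)=\D{x(t)}\le\D{x(t-\tau)}+\Pol\tau+\eta .
\end{equation}

If $\tau=t$, this says $\rho(t)\le\rho(0)+\Pol t$, which contradicts $\dot\rho>\Pol$. Otherwise $\tau=\rho(t)/(4nL)$. Since $\dot\rho\ge-2L$, on $[t-\tau,t]$ we have $\rho\le\rho(t)+2L\tau\le\frac54\rho(t)$. Hence
\[
\rho(t)\ge\rho(t-\tau)+\Pol\tau+\frac{4K\tau}{5\rho(t)}=\rho(t-\tau)+\Pol\tau+\eta>\D{x(t-\tau)}+\Pol\tau+\eta ,
\]
which contradicts \eqref{e:window}. \qed

\section{Proof of Theorem~\ref{t:sampled}}\label{a:sampled}
For $t\in[kh,(k+1)h]$, each coordinate of the interpolation $x(t)$ is within $\delta+Lh$ of the same coordinate of $x^k+e^k$. So $\sigma(x^k+e^k)\in\Sigma^{\ord}_\eps(x(t))$, which is the first statement.

For the second, put $B=2\,n!$ and $c_n=1/(n(2B+2))$. Take $V_1,V_2,s,x^0$ and $d$ from \eqref{e:extremal} with $\Sigma=\Sigma^{\ord}$, and write $s=\sum_\pi\mu_\pi\sigma(\pi)$ as a convex combination over rankings. We choose rankings $\pi^0,\pi^1,\dots$ one after another. The deficits $k\mu_\pi-|\{l<k\mid\pi^l=\pi\}|$ sum to zero, so we can let $\pi^k$ be a ranking with nonnegative deficit. Then no deficit ever falls below $-1$, and so their absolute values sum to at most $B$. Hence all entries of
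\[
E^k:=\sum_{l<k}\big(\sigma(\pi^l)-s\big)
\]
are at most $B$ in absolute value. Let $d^k=d$ and $e^k=\delta\pi^k/n$. For $i\in V_1$ put
\[
\xi_i^k=r+kh\,\Aut_{\ord}(V_1)+h\sum_{j\in V_1}w_{ji}E^k_{ji}.
\]
The last term is at most $BLh$ in absolute value. Since $\beta_i^{V_1}(s)\ge\Aut_{\ord}(V_1)$,
\[
\xi_i^{k+1}-\xi_i^k\le h\,\beta_i^{V_1}(\sigma(\pi^k))\le Lh .
\]

We show by induction that $x_i^k\ge\xi_i^k$ on $V_1$. This holds for $k=0$. If $x_i^k\ge\xi_i^k+2Lh$, it survives the next step. Otherwise every $j\in V_1$ satisfies
\[
x_j^k\ge\xi_j^k\ge\xi_i^k-2BLh>x_i^k-(2B+2)Lh\ge x_i^k-\delta/n .
\]
So $\pi^k_j>\pi^k_i$ implies $x_j^k+e_j^k>x_i^k+e_i^k$. Thus $x_i^{k+1}-x_i^k\ge h\beta_i^{V_1}(\sigma(\pi^k))$, which completes the induction.

It follows that $x_i^k\ge r+kh\Aut_{\ord}(V_1)-BLh$ on $V_1$. The same argument for $-x^k$, $-e^k$ and $-s$ gives $-x_i^k\ge kh\Aut_{\ord}(V_2)-BLh$ on $V_2$. Add the two bounds and use $2BLh\le\delta$. \qed

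\section{Proof of Theorem~\ref{t:partition}}\label{a:partition}
The inequality is immediate. Assume $z^*\le0$. Among the pairs attaining \eqref{e:P}, choose $(V_1,V_2)$ with $|V_1|+|V_2|$ largest. For $l=1,2$ put $a_l=\Aut_\Sigma(V_l)$, attained at $s^l$. We must show that $R:=(V_1\cup V_2)^c$ is empty. Suppose it is not, and for $i\in R$ put
\[
y_i(s)=w_{ii}+\sum_{j\in V_1}w_{ji}+\sum_{j\in R}w_{ji}s_{ji}-\sum_{j\in V_2}w_{ji}.
\]
The minimax theorem gives $c\in\R$, $s^*\in\Sigma$ and $p\in\Delta(R)$ with $y_i(s^*)\le c\le\sum_{j\in R}p_jy_j(s)$ for all $i\in R$ and $s\in\Sigma$.

Let $Z$ be the support of $p$, and let $s'=s^*\rhd_Zs^*$. For $i\in Z$ we have $y_i(s')\le y_i(s^*)\le c$, while the $p$-average of these numbers is at least $c$. So
\[
c=y_i(s')=\beta_i^{V_1\cup Z}(s^1\rhd_{V_1}s^*)\qquad\forall i\in Z .
\]
With \eqref{e:stack} this gives $\Aut_\Sigma(V_1\cup Z)\ge\min\{a_1,c\}$. By the choice of the pair, $\Aut_\Sigma(V_1\cup Z)<a_1$. Hence $c<a_1$.

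On the other hand, $V_1^c=V_2\cup R$, and for $i\in R$,
\[
\beta_i^{V_1^c}\big(s^2\rhd_{V_2}(-s^*)\big)=2w_{ii}-y_i(s^*)\ge-c .
\]
With \eqref{e:stack} this gives $\Aut_\Sigma(V_1^c)\ge\min\{a_2,-c\}$. By the choice of the pair, $\Aut_\Sigma(V_1^c)<a_2$. So $\Aut_\Sigma(V_1^c)\ge-c$ and $z^*\ge a_1-c>0$, a contradiction. \qed

\section{Proof of Theorem~\ref{t:random}}\label{a:random}
Let $\deg i=\sum_{j\ne i}w_{ji}$, and let $v$ minimize it. Then $\Aut_{\ind}(\{v\})=\omega-\deg v$ and
\[
\Aut_{\ind}(\{v\}^c)=\min_{i\ne v}(\omega+\deg i-2w_{vi})\ge\omega+\deg v-2 .
\]
Adding the two gives $\Pol_{\ind}\ge2\omega-2$.

For the random graph put $\lambda=\sqrt{n\ln n}\ge1$. By Hoeffding's inequality \cite{hoeffding}, a sum of $N$ independent variables, each confined to an interval of length $1$, exceeds its mean by $u>0$ or more with probability at most $e^{-2u^2/N}$. Fix a set $V$ of size $k$ and a ranking $\pi$. The quantity $\sum_{i\in V}(\beta_i^V(\sigma(\pi))-\omega)$ is a sum of $k(n-1)$ independent terms $\pm w_{ji}$. Its mean is $-qk(n-k)$, because the signs inside $V$ cancel in pairs. It exceeds the mean by $k\lambda$ or more with probability at most $n^{-2k}$.

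This quantity depends only on $V$ and the order induced on $V$, for which there are at most $n^k$ choices. So, outside an event of probability at most $\sum_{k\ge1}n^{-k}\le2/n$, the uniform vector $p$ in \eqref{e:A} gives
\[
\Aut_{\ord}(V)\le\omega-q(n-|V|)+\lambda\qquad\text{for all nonempty }V .
\]
Since $|V_1|+|V_2|\le n$ in \eqref{e:P}, we get $\Pol_{\ord}\le2\omega-qn+2\lambda$.

Finally, $\Aut_{\ord}(\{1\})=\omega-\deg1\ge\omega-qn-\lambda$ outside an event of probability at most $n^{-2}$, and $s=0$ gives $\Aut_{\ord}(\{1\}^c)\ge\omega-1$. So $\Pol_{\ord}\ge2\omega-qn-2\lambda$. \qed

\begin{thebibliography}{99}

\bibitem{bonsma}
P. Bonsma, H. Broersma, V. Patel, A. Pyatkin, The complexity of finding uniform sparsest cuts in various graph classes, J. Discrete Algorithms 14 (2012) 136--149.

\bibitem{chen}
G. Chen, F. L. Lewis, L. Xie, Finite-time distributed consensus via binary control protocols, Automatica 47 (2011) 1962--1968.

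\bibitem{east}
F. Chung, P. Diaconis, R. Graham, Combinatorics for the East model, Adv. Appl. Math. 27 (2001) 192--206.

\bibitem{coraggio}
M. Coraggio, P. DeLellis, M. di Bernardo, Convergence and synchronization in networks of piecewise-smooth systems via distributed discontinuous coupling, arXiv:1905.05863.

\bibitem{doost}
M. Doostmohammadian, Single-bit consensus with finite-time convergence: theory and applications, arXiv:2001.00141.

\bibitem{filippov}
A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.

\bibitem{franceschelli}
M. Franceschelli, A. Giua, A. Pisano, Finite-time consensus on the median value with robustness properties, IEEE Trans. Automat. Control 62 (2017) 1652--1667.

\bibitem{gjr}
M. Gr\"otschel, M. J\"unger, G. Reinelt, Facets of the linear ordering polytope, Math. Programming 33 (1985) 43--60.

\bibitem{hajek}
O. H\'ajek, Discontinuous differential equations I, J. Differential Equations 32 (1979) 149--170.

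\bibitem{hendrickx}
J. M. Hendrickx, J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, IEEE Trans. Automat. Control 58 (2013) 214--218.

\bibitem{hermes}
H. Hermes, Discontinuous vector fields and feedback control, in: Differential Equations and Dynamical Systems, Academic Press, 1967, pp. 155--165.

\bibitem{hoeffding}
W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13--30.

\bibitem{source}
M. Li, H. Wang, D. Li, From control to opinion dynamics: signum consensus protocol on arbitrary weighted directed graphs, arXiv:2509.06080.

\bibitem{liu}
X. Liu, J. Lam, W. Yu, G. Chen, Finite-time consensus of multiagent systems with a switching protocol, IEEE Trans. Neural Netw. Learn. Syst. 27 (2016) 853--862.

\bibitem{wei}
J. Wei, A. R. F. Everts, M. K. Camlibel, A. J. van der Schaft, Consensus problems with arbitrary sign-preserving nonlinearities, arXiv:1508.02080.

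\bibitem{zhang}
J. Zhang, K. You, T. Ba\c{s}ar, Distributed discrete-time optimization in multi-agent networks using only sign of relative state, arXiv:1709.08360.

\end{thebibliography}

\end{document}
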